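# Unobserved Grouped Heteroskedasticity without Strong Separability: Sharp Thresholds for Weighted Grouped Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the weighted grouped fixed effects (WGFE) estimator behaves as if group memberships were known. Rivero (2023) requires the group effects to be far apart relative to the differences in group variances. I show that this is unnecessary. What matters is a Wasserstein distance $\Delta$ between groups, which may shrink to zero and may come from the variances alone. When $\min(N,T)\Delta^2\to\infty$, the share of misclassified units decays exponentially in $T\Delta^2$. For normal errors I find the exact exponent $I$. The threshold for recovering all memberships is $I=\log N$. The worst-case threshold for oracle $\sqrt{NT}$-inference on the slope is $I=\frac12\log N$. WGFE fails when $\Delta^2$ is below an explicit multiple of $1/N$, even in arbitrarily long panels. A degrees-of-freedom correction removes this failure and attains, with covariates and unknown unequal variances, the information-theoretic cutoff of the homoskedastic Gaussian mixture.

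## 1. Introduction

Units in a panel often differ in the volatility of their outcomes as well as in their levels. Both differences are present in the model

$$y_{it}=x_{it}'\theta^0+\alpha^0_{g_i^0t}+u_{it},\qquad \frac1T\sum_{t=1}^T\mathbb E u_{it}^2=\sigma^2_{g_i^0},\tag{1.1}$$

where $i\le N$, $t\le T$, and the memberships $g_i^0\in\{1,\dots,G\}$ are unobserved. This is the grouped fixed effects (GFE) model of Bonhomme and Manresa (2015) with group heteroskedasticity. Rivero (2023) estimates it by minimizing a size-weighted average of within-group residual standard deviations.

His main result, Theorem 5, says that this WGFE estimator misclassifies some unit with probability $o(1)+o(NT^{-\delta})$. It also says that WGFE is within $o_p(T^{-\delta})$ of the estimator that knows the groups. The theorem assumes *strong separability*: the mean squared distance between group effects must exceed a positive bound that grows with the differences in variances. Under that condition heteroskedasticity is an obstacle to classification, although the estimator is meant to exploit it.

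I show that the estimator is governed instead by

$$\Delta_{gh}^2=\mu_{gh}^2+\nu_{gh}^2,\qquad \mu_{gh}^2=\frac1T\sum_{t=1}^T(\alpha^0_{gt}-\alpha^0_{ht})^2,\qquad \nu_{gh}=|\sigma_g-\sigma_h|,\tag{1.2}$$

through $\Delta=\min_{g\ne h}\Delta_{gh}$. There are four results.

1. Under Rivero's mixing and tail conditions, his conclusions hold whenever $\Delta$ is bounded away from zero (Theorem 1). Different groups may have identical effects.
2. With sub-Gaussian, possibly serially correlated errors, it suffices that $\min(N,T)\Delta^2\to\infty$. The polynomial remainders become $e^{-(1-o(1))I}$, where $I\asymp T\Delta^2$ is an error exponent of the assignment rule with known parameters. For normal errors $I$ is explicit, the misclassification rate has a matching lower bound, and exact recovery has a sharp threshold at $I=\log N$ (Theorem 2).
3. Oracle inference needs only $I>\frac12\log N$, so it can hold while the number of misclassified units diverges. The constant $\frac12$ cannot be lowered (Theorem 3).
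4. WGFE cannot resolve separations $\Delta^2$ of smaller order than $1/N$ in long panels. A corrected criterion can, and it reaches the cutoff of Chen and Yang (2021) with the exact constant (Theorem 4).

Section 2 presents identification and the estimators. Section 3 states the asymptotic theory. Proofs are in the Appendix.

### 1.1. Related Literature

The WGFE criterion comes from the barycentric clustering of Yang and Tabak (2022). Aguilar-Loyo and Boot (2025) independently proposed an equivalent criterion, with the variances as free parameters, and studied when variance information improves classification. By Rivero's account, their identification condition is also of the strong separability type. Chetverikov and Manresa (2022) obtain oracle equivalence for a spectral method with well separated group effects. Dzemski and Okui (2021) showed that $\sqrt{NT}$-normality can survive misclassification. They treat $k$-means with separated, time-invariant intercepts and no covariates, and leave regressions open.

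The sharpest related results concern mixtures without covariates. For a common spherical covariance, Lu and Zhou (2016) obtain the optimal error exponent, and Ndaoud (2022) and Chen and Yang (2021) find the exact recovery cutoff in any dimension. Giraud and Verzelen (2019) allow unequal covariances and obtain exponential rates, with unspecified constants, from mean separation. Chen and Zhang (2021) obtain sharp exponents for unequal covariances in bounded dimension. Dreveton et al. (2024) give a general lower bound in terms of Chernoff information. These papers do not analyze the WGFE criterion or an estimated slope.

I borrow two devices from this literature. The Gram matrix with its diagonal deleted is used as in Ndaoud (2022). Comparing a separation-weighted loss with the errors of an ideal rule follows Gao and Zhang (2022). The main new step is a two-sided expansion of the WGFE criterion in the memberships (Lemma 2), which gives both the upper and the lower bounds.

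## 2. Weighted Grouped Fixed Effects Estimation

Stack the observations of unit $i$ as $y_i,u_i\in\mathbb R^T$ and $x_i\in\mathbb R^{T\times p}$. For arrays with $T$ rows, let $\langle a,b\rangle=a'b/T$ and $\|a\|_T^2=\operatorname{tr}\langle a,a\rangle$. The Euclidean and operator norms are written $\|\cdot\|$. The true groups are $\mathcal G_g=\{i:g_i^0=g\}$, with sizes $N_g$. A grouping $\gamma=(g_1,\dots,g_N)$ has cells $S_g=\{i:g_i=g\}$, with sizes $n_g$. Bars denote averages over a set of units. The integers $G\ge2$ and $p$ are fixed and known.

### 2.1. Identification of groups

With known parameters, consider assigning unit $i$ to the group that minimizes

$$\ell_i(h)=\|y_i-x_i\theta^0-\alpha_h^0\|_T^2/\sigma_h+\sigma_h .$$

For $g=g_i^0$ and $h\neq g$, expanding the square gives

$$\ell_i(h)-\ell_i(g)=\frac{\Delta_{gh}^2-\psi_{ih}}{\sigma_h},\qquad 
\psi_{ih}=2\langle u_i,\alpha_h^0-\alpha_g^0\rangle+\Big(\frac{\sigma_h}{\sigma_g}-1\Big)\big(\|u_i\|_T^2-\sigma_g^2\big).\tag{2.1}$$

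Since $\mathbb E\psi_{ih}=0$, the true group uniquely minimizes $\mathbb E\ell_i$ for every $i$ exactly when $\Delta>0$. The quantity $\sqrt T\Delta_{gh}$ is the quadratic Wasserstein distance between $N(\alpha_g^0,\sigma_g^2\mathrm{Id})$ and $N(\alpha_h^0,\sigma_h^2\mathrm{Id})$.

### 2.2. Estimation

Let $v_i=y_i-x_i\theta$ and $\mathrm{SSR}_S(\theta)=\sum_{i\in S}\|v_i-\bar v_S\|_T^2$. After concentrating out unrestricted group effects, $N$ times the WGFE criterion is

$$F(\theta,\gamma)=\sum_{g=1}^G n_g\sqrt{\mathrm{SSR}_{S_g}(\theta)/n_g},\tag{2.2}$$

where empty cells contribute zero. The estimator $(\hat\theta,\hat\gamma)$ minimizes $F$ over $\theta\in\Theta$ and all groupings. The effect $\hat\alpha_g$ is the cell average of $y_i-x_i\hat\theta$. Labels are chosen to minimize the number $\hat m$ of misclassified units. The infeasible estimator $(\tilde\theta,\tilde\alpha)$ is defined in the same way with $\gamma=\gamma^0$ held fixed.

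The *corrected* estimator $(\hat\theta^c,\hat\gamma^c)$ minimizes

$$F^c(\theta,\gamma)=\sum_{g=1}^G n_g\sqrt{\mathrm{SSR}_{S_g}(\theta)/(n_g-1)}\tag{2.3}$$

over $\theta\in\Theta$ and groupings with all $n_g\ge2$.

### 2.3. Computation

Because $2\sqrt Q=\inf_{s>0}(Q/s+s)$, the assignment step that decreases (2.2) is the sample version of $\ell_i$. Rule (2.7) and Algorithm 1 of Rivero (2023) use the penalty $\sigma_h/T$ in place of $\sigma_h$. In the limit that rule strictly prefers the true group only if $\mu_{gh}^2>\sigma_g(\sigma_h-\sigma_g)$. This explains why strong separability appears in his analysis. The results below concern global minimizers, and I make no claim that a local search finds them.

## 3. Asymptotic Theory

All limits are taken as $N,T\to\infty$, and the data generating process may change with $(N,T)$. I abbreviate "with probability approaching one" as w.p.a.1.

### 3.1. Consistency of WGFE

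**Assumption 1** (Design). There is a constant $M\ge1$ such that:

a. $\Theta$ is a fixed compact set containing the ball of radius $1/M$ around $\theta^0$. Memberships and effects are nonrandom, with $|\alpha_{gt}^0|\le M$, $N_g\ge N/M$ and $1/M\le\sigma_g\le M$.

b. The pairs $(x_i,u_i)$ are independent across $i$, with $\mathbb Eu_i=0$, $\|\mathbb Eu_iu_i'\|\le M$ and $\operatorname{Var}(\|u_i\|_T^2)\le M/T$.

c. $\mathbb E\|x_{it}\|^4\le M$ and $\mathbb E\|\langle x_i,u_i\rangle\|^2\le M/T$.

d. Let $x_i^\gamma=x_i-\bar x_{S_{g_i}\cap\mathcal G_{g_i^0}}$. W.p.a.1, the smallest eigenvalue of $N^{-1}\sum_i\langle x_i^\gamma,x_i^\gamma\rangle$ is at least $1/M$ for every $\gamma$.

These are Rivero's sampling, moment and rank conditions, read conditionally on memberships and effects, with $\theta^0$ interior. The two variance bounds in (b) follow from his mixing and tail conditions by the usual covariance inequality. Covariates may be predetermined and may depend on the group effects.

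**Proposition 1.** *Under Assumption 1, and without any separation, $\|\hat\theta-\theta^0\|^2$ and $\|\tilde\theta-\theta^0\|^2$ are $O_p(N^{-1}+T^{-1/2})$.*

### 3.2. Consistency of group assignments

The benchmark is the known-parameter rule of Section 2.1. Define

$$\pi(z)=\max_{g\ne h}\frac1{N_g}\sum_{i\in\mathcal G_g}\mathbb P(\psi_{ih}\ge z\Delta_{gh}^2).$$

By (2.1), $\pi(1)$ is the largest pairwise error rate of that rule.

**Definition.** A sequence $I\asymp T\Delta^2$ is an *attainable exponent* if for each $\varepsilon>0$ there is $\varepsilon'>0$ such that eventually $\pi(1-\varepsilon')\le e^{-(1-\varepsilon)I}$. It is *exact* if $\varepsilon'$ can be chosen so that also $\pi(1+\varepsilon')\ge e^{-(1+\varepsilon)I}$ eventually.

#### 3.2.1. Simple Case

Say that the errors are *normal* if $u_i\sim N(0,\sigma^2_{g_i^0}\mathrm{Id})$. For $g\ne h$, put $\omega=2\lambda\sigma_g(\sigma_h-\sigma_g)$ and

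$$k(\lambda)=-\frac{\omega+\log(1-\omega)}2+\frac{2\lambda^2\sigma_g^2\mu_{gh}^2}{1-\omega},\qquad I_{gh}=T\sup_{\lambda\ge0,\ \omega<1}\{\lambda\Delta_{gh}^2-k(\lambda)\}.\tag{3.1}$$

**Proposition 2.** *Suppose Assumption 1(a) holds, the errors are normal and $T\Delta^2\to\infty$. Then $I=\min_{g\ne h}I_{gh}$ is an exact exponent. Moreover,*

$$I_{gh}\ge\frac{T\Delta_{gh}^2}{4\sigma_g(\sigma_g+\sigma_h)},\qquad\text{and}\qquad I_{gh}\sim\frac{T\Delta_{gh}^4}{4\sigma_g^2(2\mu_{gh}^2+\nu_{gh}^2)}\ \text{ if }\Delta_{gh}\to0.\tag{3.2}$$

For comparison, the nearest-mean rule of GFE with known parameters confuses $g$ and $h$ with exponent $T\mu_{gh}^2/(8\max(\sigma_g,\sigma_h)^2)$. By (3.2), both $I_{gh}$ and $I_{hg}$ are strictly larger whenever $\sigma_g\ne\sigma_h$.

WGFE is not optimal at every configuration. As $\Delta_{gh}\to0$, the Chernoff information between the two groups is asymptotic to $T(\mu_{gh}^2+2\nu_{gh}^2)/(8\sigma_g^2)$. The ratio of $I_{gh}$ to this quantity is asymptotic to $2\Delta_{gh}^4/(2\Delta_{gh}^4+\mu_{gh}^2\nu_{gh}^2)$. It lies in $[8/9,1]$, and equals one when only the means or only the variances differ.

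#### 3.2.2. The General Case

**Assumption 2** (Mixing errors).

a. There are $a_1,a_2,d_1,d_2>0$ such that each $\{u_{it}\}_t$ is strongly mixing with coefficients at most $e^{-a_1t^{d_1}}$, and $\mathbb P(|u_{it}|>z)\le e^{1-(z/a_2)^{d_2}}$ for all $z>0$.

b. $\max_i\mathbb P(\|x_i\|_T>M)=o(T^{-\delta})$ for all $\delta>0$.

Rivero states (b) for the time average of $\|x_{it}\|$. I use the average of $\|x_{it}\|^2$, which his proof also needs to bound.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\liminf\Delta>0$. Then, for all $\delta>0$, $g$ and $t$,*

$$\mathbb P(\hat m>0)=o(1)+o(NT^{-\delta}),\qquad\hat\theta=\tilde\theta+o_p(T^{-\delta}),\qquad\hat\alpha_{gt}=\tilde\alpha_{gt}+o_p(T^{-\delta}).$$

Exponential rates require lighter tails.

**Assumption 3** (Sub-Gaussian errors).

a. $u_i=\Phi_i\epsilon_i$, where $\Phi_i$ is nonrandom and $\|\Phi_i\|\le M$. The finitely or countably many entries of $\epsilon_i$ are independent, with mean zero, variance one and $\mathbb E\exp(\epsilon_{ij}^2/M^2)\le2$.

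b. W.p.a.1, $\max_i\|x_i\|_T\le M$. For all $i$ and $z>0$,
$$\mathbb P\big(\|\langle x_i,u_i\rangle\|>z,\ \|x_i\|_T\le M\big)\le Me^{-Tz^2/M}.$$

Part (a) allows serial correlation and heteroskedasticity over time. The tail bound in (b) holds if $x_i$ is independent of $u_i$. By the exponential supermartingale inequality, it also holds if $u_{it}$ is independent of past errors and of current and past covariates. The norm bound in (b) covers lagged outcomes in a stable model with bounded initial values and otherwise bounded covariates, provided $\log N=O(T)$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $\min(N,T)\Delta^2\to\infty$. Then $cT\Delta^2$ is an attainable exponent for some $c>0$. For any attainable exponent $I$, the following hold.*

*(a) For all $\varepsilon>0$, $g$ and $t$,*

$$\frac{\hat m}N+\sqrt T\,\|\hat\theta-\tilde\theta\|=O_p\big(e^{-(1-\varepsilon)I}\big),\qquad \hat\alpha_{gt}-\tilde\alpha_{gt}=O_p\big(e^{-(1-\varepsilon)I}\big)+o_p(\|\tilde\theta-\theta^0\|).$$

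*(b) If $\liminf I/\log N>1$, then $\hat\gamma=\gamma^0$ and $(\hat\theta,\hat\alpha)=(\tilde\theta,\tilde\alpha)$ w.p.a.1.*

*(c) If $I$ is exact and $\limsup I/\log N<1$, then $\hat m/N=e^{-(1+o_p(1))I}$. In particular $\mathbb P(\hat\gamma=\gamma^0)\to0$.*

Thus estimating the slope, the $GT$ effects and the variances costs nothing in the exponent. As an example, take two groups with normal errors, identical effects, and standard deviations near $\sigma$ that differ by $\nu$, where $\nu\to0$ and $\min(N,T)\nu^2\to\infty$. Strong separability excludes this case. Theorem 2 shows that exact recovery has a sharp threshold at $T=4\sigma^2\nu^{-2}\log N$.

### 3.3. Asymptotic Normality of the WGFE Estimator

Rivero (2023, Theorem 3) gives conditions under which the infeasible estimator satisfies

$$\sqrt{NT}(\tilde\theta-\theta^0)\to_dN(0,\Omega_\theta),\qquad\sqrt N(\tilde\alpha_{gt}-\alpha_{gt}^0)\to_dN(0,\Omega_{gt}).\tag{3.3}$$

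Those conditions do not involve separation.

**Theorem 3.** *(a) Suppose the conditions of Theorem 2 hold with $\liminf I/\log N>\frac12$, or those of Theorem 1 hold with $N$ at most polynomial in $T$. Then $\sqrt{NT}(\hat\theta-\tilde\theta)\to_p0$. If (3.3) holds, it also holds for $(\hat\theta,\hat\alpha)$.*

*(b) Take any sequence with $N$ and $T$ even, $\Delta\le1$ and $\min(N,T)\Delta^2\to\infty$, such that $I=T\Delta^2/8$ satisfies $\limsup I/\log N<\frac12$. There is a design with $G=2$, $p=1$, normal errors, separation $\Delta$ and exact exponent $I$ that satisfies Assumptions 1 and 3, and in which*

$$\sqrt{NT}(\tilde\theta-\theta^0)=O_p(1)\qquad\text{but}\qquad\sqrt{NT}(\hat\theta-\theta^0)\to_p+\infty.$$

### 3.4. Long panels

A cell with one unit has zero residual variance, so (2.2) rewards singletons. This reward does not vanish as $T$ grows, which is why Theorem 2 restricts $N\Delta^2$. The corrected criterion removes it.

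**Theorem 4.** *Suppose Assumptions 1 and 3 hold.*

*(a) If $N/T\to0$ and some pair $g\neq h$ satisfies*
$$\limsup\frac{\Delta_{gh}^2}{\sigma_g^2(N_g^{-1}+N_h^{-1})}<1,$$
*then $\mathbb P(\hat\gamma=\gamma^0)\to0$.*

*(b) There is $C_0=C_0(M,G,p)$ such that $\mathbb P(\hat\gamma^c=\gamma^0)\to1$ whenever*
$$\Delta^2\ge C_0\Big(\frac{\log N}T+\sqrt{\frac{\log N}{NT}}\Big).$$

*(c) Let the errors be normal, $\max_g\sigma_g\le\bar\sigma$ and $N_g/N\to1/G$. Then $\mathbb P(\hat\gamma^c=\gamma^0)\to1$ whenever $\Delta^2\ge(1+\varepsilon)\bar\Delta^2$ for a fixed $\varepsilon>0$, where*
$$\bar\Delta^2=\frac{4\bar\sigma^2\log N}T\Big(1+\sqrt{1+\frac{GT}{N\log N}}\Big).$$

In cases (b) and (c), refitting (2.2) on $\hat\gamma^c$ gives the infeasible estimator w.p.a.1.

The value $\bar\Delta^2$ is the cutoff of Chen and Yang (2021, Theorem 2.3). They consider the model with no covariates, a known common variance $\bar\sigma^2$ and asymptotically equal group sizes. They show that no procedure recovers the groups uniformly over all effects with $\min_{g\neq h}\mu_{gh}^2\ge(1-\varepsilon)\bar\Delta^2$. Part (c) reaches the same constant, for bounded effects, when the slope and variances are unknown and any share of the separation comes from the variances.

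## Appendix A. Proofs

The constants $c,C>0$ may change from line to line and do not depend on $N$ or $T$. For random $X\ge0$, $O_p(X)$ means $O_p(1)X$, and similarly for $o_p$. These factors are uniform over units and cells.

Write $b=\theta^0-\theta$, $\alpha_{(i)}=\alpha^0_{g_i^0}$ and $\sigma_{(i)}=\sigma_{g_i^0}$. Let $\bar u_h$ and $\bar x_h$ be averages over $\mathcal G_h$. Let $\bar u_h^{(i)}=N_h^{-1}\sum_{j\in\mathcal G_h\setminus\{i\}}u_j$, and define $\bar x_h^{(i)}$ likewise. Let $\Pi$ be the orthogonal projection onto the span of $\alpha_1^0,\dots,\alpha_G^0$. Finally, put

$$H_{ij}=\langle u_i,u_j\rangle\mathbf 1\{i\ne j\},\qquad D=\sum_i(\|u_i\|_T-\sigma_{(i)})^2.$$

If $a$ is independent of $u_i$, then $\mathbb E\|\langle a,u_i\rangle\|^2\le M\,\mathbb E\|a\|_T^2/T$. Own-unit terms are controlled by Assumption 1(b,c). Markov's inequality therefore gives

$$\begin{gathered}
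D+\sum_i\Big[(\|u_i\|_T^2-\sigma_{(i)}^2)^2+\|\Pi u_i\|_T^2+\|\langle x_i,u_i\rangle\|^2+\|\langle\bar x_h,u_i\rangle\|^2\Big]=O_p(N/T),\\
\|H\|_F^2+\sum_{i,j}\|\langle x_j,u_i\rangle\|^2=O_p(N^2/T),\\
\sum_j\|\langle x_j,\bar u_h\rangle\|^2=O_p(1/T),\qquad\sum_i\|x_i\|_T^4=O_p(N).
\end{gathered}\tag{A.1}$$

Lemmas 1–3 use only Assumption 1 and, where stated, the condition

$$T\Delta^2\to\infty,\qquad\|H\|=o_p(N\Delta^2),\qquad\text{and, for }F\text{ only, }N\Delta^2\to\infty.\tag{S}$$

For a grouping $\gamma$, let $\mathcal M=\{i:g_i\ne g_i^0\}$, $m=|\mathcal M|$, $\Delta_i=\Delta_{g_i^0g_i}$ and $L(\gamma)=\sum_{i\in\mathcal M}\Delta_i^2$.

### A.1. Proof of Proposition 1

For a cell $S$, define $A_S=\sum_{i\in S}\|\alpha_{(i)}-\bar\alpha_S\|_T^2$ and $B_S=\sum_{i\in S}(\sigma_{(i)}-\bar\sigma_S)^2$. Since $\|H\|=O_p(N/\sqrt T)$, the proposition follows from the next lemma.

**Lemma 1.** *Let $(\theta,\gamma)$ be random with $F(\theta,\gamma)\le F(\theta^0,\gamma^0)$, and let $\kappa=1+\|H\|+N/T$. Then*
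$$\Lambda:=N\|b\|^2+\sum_S(A_S+B_S)=O_p(\kappa).$$
*The same holds for $F^c$ with $\kappa=\|H\|+N/T$. Under (S), $\|b\|=o_p(\Delta)$ and, after relabeling, $L(\gamma)=o_p(N\Delta^2)$.*

*Proof.* Fix a nonempty cell $S$ of size $n$. Let $R_S=\sum_{i\in S}\|\alpha_{(i)}-\bar\alpha_S+(x_i-\bar x_S)b\|_T^2$. Expanding squares gives

$$\mathrm{SSR}_S=\Big(1-\frac1n\Big)\sum_{i\in S}\|u_i\|_T^2+R_S+e_S,\tag{A.2}$$

where $e_S=-n^{-1}\mathbf 1_S'H\mathbf 1_S+2\sum_{i\in S}\langle u_i,\alpha_{(i)}-\bar\alpha_S+(x_i-\bar x_S)b\rangle$. In the terms involving $\alpha$, we may replace $u_i$ by $\Pi u_i$. Also,
$$n^{-1}\sum_{i,j\in S}\|\langle x_j,u_i\rangle\|\le\Big(\sum_{i,j}\|\langle x_j,u_i\rangle\|^2\Big)^{1/2}.$$
By Cauchy–Schwarz and (A.1),

$$|e_S|\le\|H\|+O_p\big(\sqrt{N/T}\big)\sqrt{A_S+N\|b\|^2}.\tag{A.3}$$

Let $q=n^{-1}\sum_{i\in S}\|u_i\|_T$. The triangle inequality gives

$$n(q-\bar\sigma_S)^2\le D,\qquad\Big|\Big(\sum_{i\in S}\|u_i\|_T^2-nq^2\Big)^{1/2}-\sqrt{B_S}\Big|\le\sqrt D.\tag{A.4}$$

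Hence $\sum_S\|u_i\|_T^2\ge nq^2+B_S/2-D$. We also have $n^{-1}\sum_S\|u_i\|_T^2\le2M^2+2D$. This last bound is needed only for $F$, because the factor $1-1/n$ cancels in $F^c$.

Write the cell's contribution to either criterion as $ns_S$, and put $Y_S=R_S+B_S/2$. We have shown that

$$s_S^2\ge q^2+(Y_S-E)/n,$$

for some $E=O_p(\kappa+\sqrt{\kappa\Lambda})$ common to all cells. We may take $E\ge\max(D,\kappa)$.

Next bound $X_S=n(s_S-q)$ from below. If $q\ge1/(2M)$, then $X_S\ge-E/q\ge-2ME$. If $q<1/(2M)$, then (A.4) gives $n\le4M^2D$, so again $X_S\ge-nq\ge-2ME$. If moreover $Y_S\ge2E$, then $q\le M+\sqrt{Y_S/(2n)}$, and

$$X_S\ge\frac{Y_S/2}{2q+\sqrt{Y_S/(2n)}}\ge c\min(Y_S,n).$$

The criterion equals $\sum_i\|u_i\|_T+\sum_SX_S$. At $(\theta^0,\gamma^0)$, each cell has $ns_S^2\le nq^2+D+2\|H\|$, and $q\ge1/(2M)$ w.p.a.1. Thus $\sum_SX_S\le O_p(\kappa)$ at the truth, and hence also at $(\theta,\gamma)$. The lower bounds now give $\min(Y_S,n)=O_p(E)$ for every cell.

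By compactness of $\Theta$ and (A.1),
$$Y_S\le Cn+2\|b\|^2\sum_{i\in S}\|x_i\|_T^2\le Cn+O_p(\|b\|\sqrt{nN}).$$
Whichever of $Y_S$ and $n$ is smaller, it follows that $Y_S=O_p(E+\sqrt{E\Lambda})$.

Splitting each cell by true group and using Assumption 1(d) gives $\sum_SR_S\ge N\|b\|^2/M$ w.p.a.1. Also $\sum_SA_S\le2\sum_SR_S+O_p(N\|b\|^2)$. Therefore $\Lambda=O_p(\sum_SY_S)=O_p(E+\sqrt{E\Lambda})$. This implies $\Lambda=O_p(E)$, and then $\Lambda=O_p(\kappa)$.

Under (S), $\Lambda=o_p(N\Delta^2)$. The points $(\alpha_g^0/\sqrt T,\sigma_g)$ have pairwise distances $\Delta_{gh}$, and $\sum_S(A_S+B_S)$ is their within-cell sum of squares. For each $g$, some cell contains at least $N/(MG)$ members of $\mathcal G_g$. Its center is then within $o_p(\Delta)$ of the $g$th point. These $G$ cells are distinct w.p.a.1; label them accordingly. Each $i\in\mathcal M$ then contributes at least $\Delta_i^2/4$, so $L(\gamma)\le4\Lambda$. ∎

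### A.2. Expansion of the criterion

For $h\ne g=g_i^0$, define

$$\begin{aligned}
\chi_{ih}&=2\big\langle u_i,\ \bar u_h^{(i)}-(\sigma_h/\sigma_g)\bar u_g^{(i)}\big\rangle,\\
\zeta_i&=\big|\|u_i\|_T^2-\sigma_g^2\big|+\|\Pi u_i\|_T+\|\langle x_i,u_i\rangle\|+\sum_l\|\langle\bar x_l^{(i)},u_i\rangle\|,\\
W_{ih}&=\Delta_{gh}^2(1+\|x_i\|_T^2)+\Delta_{gh}\zeta_i+\sum_l|\langle u_i,\bar u_l^{(i)}\rangle|.
\end{aligned}$$

Then $\Delta_{gh}\le C$, $|\psi_{ih}|+|\chi_{ih}|\le CW_{ih}$ and $\mathbb EW_{ih}^2\le C$. For a grouping $\gamma$, write $W_i=W_{ig_i}$ and $\mathcal W=\sum_{i\in\mathcal M}W_i$. Note that $m\Delta^2\le L(\gamma)\le\mathcal W$.

**Lemma 2.** *Assume (S). Let $(\theta,\gamma)$ be random, with $\|b\|=o_p(\Delta)$ and $L(\gamma)=o_p(N\Delta^2)$. Then*

$$F(\theta,\gamma)-F(\theta,\gamma^0)=\sum_{i\in\mathcal M}\frac{\Delta_i^2-\psi_{ig_i}-\chi_{ig_i}}{2\sigma_{g_i}}+o_p(\mathcal W),\tag{A.5}$$

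*and the same holds for $F^c$. In addition, $\|\nabla_\theta F(\theta,\gamma)-\nabla_\theta F(\theta,\gamma^0)\|=O_p(\mathcal W/\Delta)$.*

*Proof.* We have $m=o_p(N)$. By Cauchy–Schwarz, $\mathcal W=O_p(\sqrt{mN})=o_p(N)$.

*Step 1: the variance of one cell.* Fix $h$. Let $S=S_h$, $n=|S|$ and $\xi=\mathbf 1_S-\mathbf 1_{\mathcal G_h}$. The vector $\xi$ is supported on $\mathcal M$. Put

$$\tilde x_i=x_i-\bar x_h,\qquad r_i=\alpha_{(i)}-\alpha_h^0+\tilde x_ib,\qquad z_i=u_i+r_i,\qquad r_+=\sum_i\xi_ir_i.$$

Then $\sum_{\mathcal G_h}r_i=0$ and $\sum_Sr_i=r_+$. When $\xi_i\ne0$, we have $\|r_i\|_T=O_p(\Delta_i(1+\|x_i\|_T))$ and $|\langle u_i,r_i\rangle|=O_p(\Delta_i\zeta_i)$.

Let $V(S)=\mathrm{SSR}_S/(n-1)$ and $U(S)=\sum_{i\ne j\in S}\langle z_i,z_j\rangle$. Since $z_i-v_i$ does not depend on $i$,

$$nV(S)=\sum_{i\in S}\|z_i\|_T^2-\frac{U(S)}{n-1}.$$

Expanding $\|\sum_Sz_i\|_T^2$ gives

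$$\begin{aligned}
U(\mathcal G_h)&=\mathbf 1_{\mathcal G_h}'H\mathbf 1_{\mathcal G_h}-\sum_{i\in\mathcal G_h}\big(2\langle u_i,r_i\rangle+\|r_i\|_T^2\big)=o_p(N^2\Delta^2),\\
U(S)-U(\mathcal G_h)&=2N_h\sum_i\xi_i\langle u_i,\bar u_h^{(i)}\rangle+\xi'H\xi+\|r_+\|_T^2\\
&\quad-\sum_i\xi_i\big(2\langle u_i,r_i\rangle+\|r_i\|_T^2\big)+2\Big\langle\sum_{i\in S}u_i,r_+\Big\rangle .
\end{aligned}$$

Each of the last four terms is $o_p(N\mathcal W)$. Indeed, $|\xi'H\xi|\le m\|H\|$ and $\|r_+\|_T^2=O_p(m\mathcal W)$, and the next sum is $O_p(\mathcal W)$.

For the final term, the part of $r_+$ involving $\alpha$ contributes at most a constant times
$$\sum_i\|\Pi u_i\|_T\sum_{j\in\mathcal M}\Delta_j=O_p(N/\sqrt T)\,\mathcal W/\Delta=o_p(N\mathcal W).$$
For the part involving $x$, use $\sum_Su_i=N_h\bar u_h+\sum_i\xi_iu_i$ and (A.1):

$$\begin{aligned}
\Big\|\Big\langle\sum_j\xi_j\tilde x_j,\sum_{i\in S}u_i\Big\rangle\Big\|
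&\le m\sum_i\|\langle\bar x_h,u_i\rangle\|+mN\max_j\|\langle x_j,\bar u_h\rangle\|+m\Big(\sum_{i,j}\|\langle x_j,u_i\rangle\|^2\Big)^{1/2}\\
&=O_p(mN/\sqrt T).
\end{aligned}\tag{A.6}$$

Multiplied by $\|b\|$, this is $o_p(N\mathcal W)$.

Let $\varsigma_h^2=V(\mathcal G_h)$. By (A.1) and the bound on $U(\mathcal G_h)$, $\varsigma_h=\sigma_h+o_p(\Delta)$. Since $|n-N_h|\le m$, the preceding displays give

$$e_h:=n\big(V(S)-\varsigma_h^2\big)=\sum_i\xi_i\Big[\|z_i\|_T^2-\varsigma_h^2-2\langle u_i,\bar u_h^{(i)}\rangle\Big]+o_p(\mathcal W).$$

In particular,
$$|e_h|=O_p\Big(\sum_{i\in\mathcal M}\big(\big|\|u_i\|_T^2-\sigma_{(i)}^2\big|+\Delta_i\big)+\mathcal W\Big).$$
The definition of $\mathcal W$ gives the first bound below, and Cauchy–Schwarz with (A.1) gives the second:

$$|e_h|=O_p(\mathcal W/\Delta),\qquad e_h^2=O_p\big(mN/T+mL(\gamma)+\mathcal W^2\big)=o_p(N\mathcal W).\tag{A.7}$$

*Step 2: square roots.* We have $|n(\sqrt{V(S)}-\varsigma_h)-e_h/(2\varsigma_h)|\le e_h^2/(2n\varsigma_h^3)$. Therefore

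$$n\sqrt{V(S)}-N_h\varsigma_h=\frac12\sum_i\xi_i\Big[\frac{\|z_i\|_T^2-2\langle u_i,\bar u_h^{(i)}\rangle}{\varsigma_h}+\varsigma_h\Big]+o_p(\mathcal W).\tag{A.8}$$

The left side is the change in the $h$th term of $F^c$.

The corresponding term of $F$ is $(n-\beta_n)\sqrt{V(S)}$, where $\beta_n=n-\sqrt{n(n-1)}\le1$ and $|\beta_n-\beta_{N_h}|=O_p(m/N^2)$. The changes in the two criteria thus differ by $O_p(m/N^2+|e_h|/N)$. By (A.7) this is $o_p(\mathcal W)$, because $N\Delta\to\infty$ under (S) for $F$.

*Step 3: summing over cells.* A unit $i\in\mathcal M$ with $g_i^0=g$ and $g_i=h$ enters (A.8) twice. In cell $h$ it has a plus sign and $\|z_i\|_T^2=\|u_i+\alpha_g^0-\alpha_h^0\|_T^2+o_p(W_i)$. In cell $g$ it has a minus sign and $\|z_i\|_T^2=\|u_i\|_T^2+o_p(W_i)$. Since $\varsigma_l=\sigma_l+o_p(\Delta)$,

$$\begin{aligned}
\|u_i\|_T^2\Big(\frac1{\varsigma_h}-\frac1{\varsigma_g}\Big)+\varsigma_h-\varsigma_g
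&=\frac{(\varsigma_h-\varsigma_g)(\varsigma_g\varsigma_h-\|u_i\|_T^2)}{\varsigma_g\varsigma_h}\\
&=\frac{\nu_{gh}^2-(\sigma_h/\sigma_g-1)(\|u_i\|_T^2-\sigma_g^2)}{\sigma_h}+o_p(W_i).
\end{aligned}$$

The remaining terms for this unit add up to $(\mu_{gh}^2-2\langle u_i,\alpha_h^0-\alpha_g^0\rangle-\chi_{ih})/\sigma_h+o_p(W_i)$. Summing over $\mathcal M$ proves (A.5).

*Step 4: the gradient.* We have $\nabla_\theta F=-\sum_S\Gamma_S/s_S$, where $s_S^2=\mathrm{SSR}_S/n$ and $\Gamma_S=\sum_{i\in S}\langle x_i-\bar x_S,v_i\rangle$. In the notation of Step 1,

$$\Gamma_S-\Gamma_{\mathcal G_h}=\sum_i\xi_i\langle\tilde x_i,z_i\rangle-\frac1n\Big\langle\sum_j\xi_j\tilde x_j,\ \sum_{i\in S}u_i+r_+\Big\rangle .$$

The first sum is $O_p\big(\sum_{\mathcal M}[\zeta_i+\Delta_i(1+\|x_i\|_T^2)]\big)=O_p(\mathcal W/\Delta)$. So is the second term, by (A.6) and the bounds $\|\sum_j\xi_j\tilde x_j\|_T^2=O_p(m\mathcal W/\Delta^2)$ and $\|r_+\|_T^2=O_p(m\mathcal W)$.

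Finally, $s_S-s_{\mathcal G_h}=O_p(|e_h|/N+m/N^2)$. By (A.7), this is both $O_p(\mathcal W/(N\Delta))$ and $o_p(1)$. Since $\Gamma_{\mathcal G_h}=o_p(N)$ by (A.1), the gradient bound follows. ∎

For fixed $\eta\in(0,\frac12]$ and $K\ge1$, and $g=g_i^0$, define the events

$$\mathcal B_{ih}=\{\psi_{ih}+\chi_{ih}\ge(1-\eta)\Delta_{gh}^2\}\cup\{W_{ih}>K\Delta_{gh}^2\}.$$

Hats denote quantities evaluated at the estimator.

**Lemma 3.** *Assume (S). For either criterion, w.p.a.1,*

$$\hat m\Delta^2\le\hat{\mathcal W}\le C_{\eta,K}\sum_i\sum_{h\ne g_i^0}W_{ih}\mathbf 1(\mathcal B_{ih}).\tag{A.9}$$

*For $F$, and any $l\ge2$ such that $\mathbb E|u_{it}|^l$ is uniformly bounded,*

$$\begin{aligned}
\|\hat\theta-\tilde\theta\|&=O_p\big(\hat{\mathcal W}/(N\Delta)\big),\\
|\hat\alpha_{gt}-\tilde\alpha_{gt}|&=O_p\Big(\|\hat\theta-\tilde\theta\|+(\hat m/N)^{1-1/l}+(\hat m/N)^{1/2}\|\tilde\theta-\theta^0\|\Big).
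\end{aligned}\tag{A.10}$$

*Proof.* By Lemma 1, Lemma 2 applies at the estimator. Outside $\mathcal B_{i\hat g_i}$, the $i$th term of (A.5) is at least $\eta W_i/(2MK)$. It is always at least $-CW_i$. Hence, w.p.a.1,

$$0\ge F(\hat\theta,\hat\gamma)-F(\hat\theta,\gamma^0)\ge\frac{\eta}{4MK}\hat{\mathcal W}-C\sum_{i\in\hat{\mathcal M}}W_i\mathbf 1(\mathcal B_{i\hat g_i}).\tag{A.11}$$

The same holds for $F^c$. This proves (A.9).

Both $\hat\theta$ and $\tilde\theta$ are consistent, so they satisfy their first-order conditions w.p.a.1. The Hessian of $F(\cdot,\gamma^0)$ is

$$\sum_h\Big[\frac1{s_{\mathcal G_h}}\sum_{i\in\mathcal G_h}\langle x_i-\bar x_h,x_i-\bar x_h\rangle-\frac{\Gamma_{\mathcal G_h}\Gamma_{\mathcal G_h}'}{N_hs_{\mathcal G_h}^3}\Big].$$

Uniformly on the segment joining the two estimators, $s_{\mathcal G_h}=\sigma_h+o_p(1)$ and $\Gamma_{\mathcal G_h}=o_p(N)$. By Assumption 1(d), the smallest eigenvalue of the Hessian is at least $cN$ there, w.p.a.1. Lemma 2 then gives
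$$cN\|\hat\theta-\tilde\theta\|\le\|\nabla_\theta F(\hat\theta,\gamma^0)\|=O_p(\hat{\mathcal W}/\Delta).$$

Finally, take $\xi$ for the $g$th cell and $v_{it}=\alpha_{(i)t}+u_{it}+x_{it}'(\theta^0-\hat\theta)$. Then

$$\hat\alpha_{gt}-\tilde\alpha_{gt}=\frac1{n_g}\sum_i\xi_i(v_{it}-\bar v_{\mathcal G_g,t})+\bar x_{gt}'(\tilde\theta-\hat\theta).$$

Here $\bar v_{\mathcal G_g,t}$ and $\bar x_{gt}$ are $O_p(1)$. Hölder's inequality, applied to $\sum_{\hat{\mathcal M}}|u_{it}|$ and $\sum_{\hat{\mathcal M}}\|x_{it}\|$, completes the proof. ∎

### A.3. Proof of Theorem 1

Condition (S) holds by (A.1). I use Lemma B.5 of Bonhomme and Manresa (2015). It states that a zero-mean process $z_t$ with mixing and tail bounds as in Assumption 2(a) satisfies $\mathbb P(|T^{-1}\sum_tz_t|\ge z)=o(T^{-\delta})$ for all $z,\delta>0$. The bound depends on the process only through the mixing and tail constants.

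Apply this to $u_{it}^2-\mathbb Eu_{it}^2$ and to $(\alpha_{ht}^0-\alpha_{gt}^0)u_{it}$. Together with Assumption 2(b), it shows that

$$\|x_i\|_T\le M,\qquad\|u_i\|_T\le2M,\qquad\psi_{ih}<\Delta^2/4\tag{A.12}$$

fails with probability $o(T^{-\delta})$, uniformly in $i$ and $h$.

The event $\mathcal E_0=\{\max_l\|\bar x_l\|_T\le C,\ \max_l\|\bar u_l\|_T\le N^{-1/4}\}$ holds w.p.a.1, by independence and Chebyshev's inequality. On $\mathcal E_0$, (A.12) implies $W_{ih}\le C$ and $|\chi_{ih}|\le CN^{-1/4}$.

Take $\eta=\frac12$ and $K$ large. Then $\mathbb P(\mathcal B_{ih}\cap\mathcal E_0)=o(T^{-\delta})$ for every $\delta$. A union bound in (A.9) gives the first claim. Since $\mathbb EW_{ih}^2\le C$, Cauchy–Schwarz and Markov's inequality give $\hat{\mathcal W}/N=o_p(T^{-\delta})$ for every $\delta$. The other claims follow from (A.10) with $l=2$. ∎

### A.4. Proof of Proposition 2

Fix $g\neq h$ and drop the subscripts on $\mu,\nu,\Delta$. A Gaussian integral gives $\log\mathbb Ee^{\lambda T\psi_{ih}}=Tk(\lambda)$. Differentiating, and using $-\log(1-\omega)\le\omega/(1-\omega)$, we get

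$$k'(\lambda)=\frac{2\lambda\sigma_g^2}{1-\omega}\Big(\nu^2+\mu^2\frac{2-\omega}{1-\omega}\Big),\qquad k(\lambda)\le\frac{2\lambda^2\sigma_g^2}{1-\omega}(\mu^2+\nu^2).$$

Let $a_0=1+1/(2M^2)$. For $0\le a\le a_0$, put
$$\lambda(a)=\frac{a}{2\sigma_g\big((1-a)\sigma_g+a\sigma_h\big)}.$$
At this point $1-\omega=\sigma_g/((1-a)\sigma_g+a\sigma_h)\in[c,C]$ and $2\lambda\sigma_g^2/(1-\omega)=a$. Hence

$$k(\lambda(a))\le a\lambda(a)(\mu^2+\nu^2),\qquad k'(\lambda(a))\ge a\Delta^2.\tag{A.13}$$

Taking $a=\frac12$ gives the inequality in (3.2).

For $0<z\le a_0$, the equation $k'(\lambda)=z\Delta^2$ has a root $\lambda_z\le\lambda(a_0)\le C$. On $[0,\lambda(a_0)]$ we have $k''\le C\Delta^2$. The function $k^*(z)=\sup_{\lambda\ge0}\{\lambda z\Delta^2-k(\lambda)\}$ vanishes at zero and has derivative $\lambda_z\Delta^2\le C\Delta^2$. Thus $I_{gh}\asymp T\Delta^2$ and $Tk^*(z)=(1+O(|z-1|))I_{gh}$.

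Chernoff's bound gives $\mathbb P(\psi_{ih}\ge z\Delta^2)\le e^{-Tk^*(z)}$. For the reverse bound, take $z=1+2\varepsilon'\le a_0$ and tilt the law by $e^{\lambda_zT\psi_{ih}}$. Under the tilted law, $\psi_{ih}$ has mean $z\Delta^2$ and variance at most $C\Delta^2/T=o(\Delta^4)$. It is therefore within $\varepsilon'\Delta^2$ of its mean with probability at least $\frac12$, eventually. Changing measure back,

$$\mathbb P\big(\psi_{ih}\ge(1+\varepsilon')\Delta^2\big)\ge\tfrac12\exp\big(-Tk^*(z)-C\varepsilon'T\Delta^2\big).$$

Taking the maximum over pairs proves exactness.

If $\Delta_{gh}\to0$, then $k(\lambda)=(1+o(1))\lambda^2\sigma_g^2(2\mu^2+\nu^2)$ uniformly for bounded $\lambda$. Maximizing over $\lambda$ gives the last claim. ∎

### A.5. Proof of Theorem 2

**Lemma 4.** *Under Assumptions 1 and 3, $\|H\|=O_p(N/T+\sqrt{N/T})$. There is an event $\mathcal E$ holding w.p.a.1 such that, for $i\in\mathcal G_g$, $\eta>0$ and $K\ge K_0$,*

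$$\begin{aligned}
\mathbb P(\psi_{ih}\ge\Delta_{gh}^2/4)&\le C\exp(-cT\Delta_{gh}^2),\\
\mathbb P(|\chi_{ih}|\ge\eta\Delta_{gh}^2,\ \mathcal E)&\le C\exp(-c\eta^2NT\Delta_{gh}^4),\\
\mathbb P(W_{ih}>K\Delta_{gh}^2,\ \mathcal E)&\le C\exp\big(-cKT\Delta_{gh}^2\min(1,N\Delta_{gh}^2)\big).
\end{aligned}$$

*Here $c,C,K_0$ depend only on $M,G,p$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that independent centered sub-Gaussian entries satisfy
$$\mathbb P(|\epsilon'Q\epsilon-\mathbb E\epsilon'Q\epsilon|>z)\le2\exp\big(-c\min(z^2/\|Q\|_F^2,\ z/\|Q\|)\big).$$
It extends to countably many entries by truncation.

For a unit vector $a\in\mathbb R^N$, both $\|\sum_ia_iu_i\|_T^2$ and $\sum_ia_i^2\|u_i\|_T^2$ are quadratic forms with $\|Q\|\le M^2/T$ and $\|Q\|_F^2\le M^4/T$. Each deviates from its mean by more than $z$ with probability at most $2e^{-cT\min(z,z^2)}$. Their means agree, and their difference is $a'Ha$. A union bound over a $\frac14$-net of the sphere with at most $9^N$ points gives the bound on $\|H\|$.

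The same inequality gives $\|\bar u_l\|_T^2\le C/N$ w.p.a.1. Also $\max_i\|u_i\|_T\le M+\sqrt D=o_p(\sqrt N)$. Hence

$$\mathcal E=\Big\{\max_i\|x_i\|_T\le M,\ \max_{i,l}\|\bar u_l^{(i)}\|_T^2\le C/N\Big\}$$

holds w.p.a.1.

For fixed $f\in\mathbb R^T$, sub-Gaussianity gives $\mathbb P(|\langle f,u_i\rangle|>z\|f\|_T)\le2e^{-cTz^2}$. Apply this conditionally on the other units, and combine it with the quadratic bound and Assumption 3(b). This gives the first inequality of the lemma, together with

$$\mathbb P(\zeta_i>z,\ \mathcal E)\le Ce^{-cT\min(z,z^2)},\qquad\mathbb P\Big(\sum_l|\langle u_i,\bar u_l^{(i)}\rangle|>z,\ \mathcal E\Big)\le Ce^{-cNTz^2}.$$

The second of these bounds $\chi_{ih}$. On $\mathcal E$, for $K\ge3(1+M^2)$, the event $W_{ih}>K\Delta_{gh}^2$ forces either $\zeta_i>K\Delta_{gh}/3$ or $\sum_l|\langle u_i,\bar u_l^{(i)}\rangle|>K\Delta_{gh}^2/3$. The last inequality follows because $\Delta_{gh}\le C$. ∎

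Under the conditions of Theorem 2, Lemma 4 shows that (S) holds and that $cT\Delta^2$ is attainable.

*Parts (a) and (b).* Fix $\varepsilon\in(0,\frac12)$. Choose $\eta\le\frac14$ so that the definition of the exponent holds with $\varepsilon'=2\eta$. Since $N\Delta^2\to\infty$, Lemma 4 gives, for fixed $K\ge K_0$ and large samples,

$$\begin{aligned}
\mathbb P\big(\{|\chi_{ih}|\ge\eta\Delta_{gh}^2\text{ or }W_{ih}>K\Delta_{gh}^2\}\cap\mathcal E\big)&\le Ce^{-cKT\Delta_{gh}^2},\\
\mathbb E\big[W_{ih}\mathbf 1\{W_{ih}>K\Delta_{gh}^2\}\mathbf 1_{\mathcal E}\big]&\le CK\Delta_{gh}^2e^{-cKT\Delta_{gh}^2}.
\end{aligned}\tag{A.14}$$

The second line follows by integrating the tail. Define
$$Z=\sum_{i,h}W_{ih}\mathbf 1(\mathcal B_{ih})\mathbf 1\{W_{ih}>K^2\Delta^2\}.$$
Each summand has expectation on $\mathcal E$ at most $CK^2\Delta^2e^{-cKT\Delta^2}$. There are two cases.

- If $\Delta_{gh}^2\le K\Delta^2$, this follows from the second line of (A.14).
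- If $\Delta_{gh}^2>K\Delta^2$, then (A.14) and the tail bound for $\psi_{ih}$ give the bound $CK\Delta_{gh}^2e^{-cT\Delta_{gh}^2}$. Now use that $s\mapsto se^{-cTs}$ decreases for $s\ge1/(cT)$.

Choose $K$ so that $cKT\Delta^2\ge2I$. Then $Z=O_p(N\Delta^2e^{-2I})$. By attainability and (A.14), the number of events $\mathcal B_{ih}$ that occur is $O_p(Ne^{-(1-\varepsilon)I})$. So (A.9) gives

$$\hat{\mathcal W}=O_p\big(N\Delta^2e^{-(1-\varepsilon)I}\big).$$

Part (a) follows from (A.9) and (A.10), because $\sqrt T\Delta=O(\sqrt I)$ and both $\varepsilon$ and $l$ are arbitrary. In part (b), a small $\varepsilon$ gives $\hat m=o_p(1)$. Thus $\hat m=\hat{\mathcal W}=0$ w.p.a.1, and (A.10) shows that the estimators coincide.

*Part (c).* Take $\varepsilon$ small enough that $Ne^{-(1+\varepsilon)I}\to\infty$. Let $(g,h)$ attain the maximum in $\pi(1+2\eta)$, and set

$$J=\big\{i\in\mathcal G_g:\ \psi_{ih}\ge(1+2\eta)\Delta_{gh}^2,\ |\chi_{ih}|<\eta\Delta_{gh}^2,\ W_{ih}\le K\Delta_{gh}^2\big\}.$$

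The number of units meeting the first condition is a sum of independent indicators. Its mean is at least $N_ge^{-(1+\varepsilon)I}\to\infty$, so it exceeds half its mean w.p.a.1. By (A.14), the other two conditions remove $O_p(Ne^{-2I})$ units. Therefore $|J|\ge cNe^{-(1+\varepsilon)I}$ w.p.a.1.

Let $\gamma^*$ be obtained from $\gamma^0$ by moving $J$ to group $h$. Then $L(\gamma^*)=O_p(N\Delta_{gh}^2e^{-cT\Delta_{gh}^2})=o_p(N\Delta^2)$, so Lemma 2 applies at $(\hat\theta,\gamma^*)$. Combining it with optimality and (A.11) gives, w.p.a.1,

$$-C(K^2\Delta^2\hat m+Z)\le F(\hat\theta,\hat\gamma)-F(\hat\theta,\gamma^0)\le F(\hat\theta,\gamma^*)-F(\hat\theta,\gamma^0)\le-\frac{\eta}{4M}|J|\Delta^2.$$

Since $Z=o_p(|J|\Delta^2)$, we get $\hat m\ge Ne^{-(1+2\varepsilon)I}$ w.p.a.1. Together with (a), this proves (c). ∎

### A.6. Proof of Theorem 3

Part (a) follows from Theorem 1, or from Theorem 2(a) with $\varepsilon$ so small that $\sqrt Ne^{-(1-\varepsilon)I}\to0$.

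For (b), take $N_1=N_2=N/2$ and standard normal errors. Let $f_t=\sqrt2\,\mathbf 1\{t\le T/2\}$, so that $\|f\|_T=1$. Put

$$\alpha_1^0=0,\qquad\alpha_2^0=\Delta f,\qquad x_i=a_if+w_i,\qquad a_i=\mathbf 1\{g_i^0=2\}.$$

Here $w_{it}=0$ for $t\le T/2$. The remaining $w_{it}$ are independent, uniform on $\{\pm\frac1{10}\}$, and independent of the errors.

Let $H^w$ be the Gram matrix of the $w_i$ with its diagonal deleted. For any partition into at most four cells, the within-cell variation of $x_i$ is at least $(N-4)/200-4\|H^w\|$. Since $\|H^w\|=O_p(N/\sqrt T)$, Assumption 1(d) holds. The rest of Assumptions 1 and 3 is immediate. By Proposition 2, $I=T\Delta^2/8$ is exact. Theorem 2(c) gives $\hat m=Ne^{-(1+o_p(1))I}$, so $\hat m/\sqrt N\to_p\infty$.

The first-order condition reads

$$\hat\theta-\theta^0=\frac{\sum_S\Upsilon_S/s_S}{\sum_S\sum_{i\in S}\|x_i-\bar x_S\|_T^2/s_S},$$

where $s_S\to_p1$, the denominator lies in $(0,CN]$ w.p.a.1, and

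$$\Upsilon_S=\sum_{i\in S}(a_i-\bar a_S)\big(\Delta a_i+\langle f,u_i\rangle\big)+\sum_{i\in S}\langle w_i,u_i\rangle-\frac1n\Big\langle\sum_{j\in S}w_j,\sum_{i\in S}u_i\Big\rangle .$$

Consider the three terms for $S=S_h$. For $X\sim N(0,s^2)$, recall that $\mathbb E|X|\mathbf 1\{|X|>z\}\le se^{-z^2/(2s^2)}$.

*First term.* Since $\sum_i|\langle f,u_i\rangle|=O_p(N/\sqrt T)$ and $\hat m=o_p(N)$, it equals
$$\sum_{i\in S\cap\hat{\mathcal M}}\Big(\Delta-\frac{\psi_{ih}}{2\Delta}\Big)+o_p(\hat m\Delta).$$
Here $\psi_{ih}\sim N(0,4\Delta^2/T)$, so
$$\sum_{i\notin\mathcal G_h}\psi_{ih}\mathbf 1\{\psi_{ih}>\tfrac32\Delta^2\}=O_p(N\Delta^2e^{-9I/4})=o_p(\hat m\Delta^2).$$
The first term is thus at least $|S\cap\hat{\mathcal M}|\Delta/4-o_p(\hat m\Delta)$.

*Second term.* We have $\langle w_i,u_i\rangle\sim N(0,1/(200T))$. The sum over $\mathcal G_h$ is $O_p(\sqrt{N/T})$. Truncating at $\Delta/20$ gives
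$$\sum_{i\in\hat{\mathcal M}}|\langle w_i,u_i\rangle|\le\hat m\Delta/20+O_p(N\Delta e^{-2I})=\hat m\Delta\big(\tfrac1{20}+o_p(1)\big).$$

*Third term.* Write $\sum_Sw_j=n\bar w_h+\sum_j\xi_j(w_j-\bar w_h)$, and apply (A.6) with $w$ in place of $x$. The term is bounded in absolute value by
$$\sum_i|\langle\bar w_h,u_i\rangle|+O_p(\hat m/\sqrt T)=O_p(\sqrt{N/T})+o_p(\hat m\Delta).$$

Adding the two cells, the numerator is at least $\hat m\Delta(\frac14-\frac1{10}-o_p(1))-O_p(\sqrt{N/T})$. Hence, w.p.a.1,
$$\sqrt{NT}(\hat\theta-\theta^0)\ge c\sqrt T\Delta\,\hat m/\sqrt N\to_p\infty.$$
With the true groups the first term vanishes and the other two are $O_p(\sqrt{N/T})$. The denominator is at least $cN$ w.p.a.1, so $\sqrt{NT}(\tilde\theta-\theta^0)=O_p(1)$. ∎

### A.7. Proof of Theorem 4

*Part (a).* It suffices to show that, at any minimizer $\tilde\theta$ of $F(\cdot,\gamma^0)$, some other grouping does strictly better w.p.a.1.

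By Proposition 1, $\tilde\theta$ is consistent. Its first-order condition, (A.1) and Assumption 1(d) then give $\|b\|=O_p(T^{-1/2})$. Since $N/T\to0$, the quantities $N\|b\|^2$, $D$ and $\|H\|$ are all $o_p(1)$.

Fix $j\in\mathcal G_g$ and let $S^*=(\mathcal G_g\cup\mathcal G_h)\setminus\{j\}$. Then
$$A_{S^*}+B_{S^*}\le\frac{\Delta_{gh}^2}{N_g^{-1}+N_h^{-1}}=O(1).$$
For each $S\in\{\mathcal G_g,\mathcal G_h,S^*\}$, we have $R_S=A_S+o_p(1)$. By (A.2)–(A.4), $q=\sigma_g+o_p(1)$ and $\mathrm{SSR}_S=(n-1)q^2+A_S+B_S+o_p(1)$. Therefore

$$\sqrt{n\,\mathrm{SSR}_S}=\sum_{i\in S}\|u_i\|_T+\frac{A_S+B_S-\sigma_g^2}{2\sigma_g}+o_p(1).$$

Replace the cells $\mathcal G_g,\mathcal G_h$ by $S^*,\{j\}$. The singleton contributes zero, and $\|u_j\|_T=\sigma_g+o_p(1)$. The criterion thus changes by
$$\frac{A_{S^*}+B_{S^*}-\sigma_g^2}{2\sigma_g}+o_p(1),$$
which is negative w.p.a.1.

*Part (b).* By Lemma 4, (S) holds for $F^c$. Take $\eta=\frac12$ and $K=K_0$. We have $T\Delta_{gh}^2\ge C_0\log N$ and $NT\Delta_{gh}^4\ge C_0^2\log N$. For large $C_0$, Lemma 4 gives $\mathbb P(\mathcal B_{ih}\cap\mathcal E)=O(N^{-2})$. A union bound in (A.9) proves the claim.

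*Part (c).* Again (S) holds for $F^c$, and $T\Delta_{gh}^2\min(1,N\Delta_{gh}^2)\ge c\log N$. For large $K$, no event $\{W_{ih}>K\Delta_{gh}^2\}$ occurs, w.p.a.1. It remains to exclude the events $\{\psi_{ih}+\chi_{ih}\ge(1-\eta)\Delta_{gh}^2\}$ for some small $\eta$.

The variable $\psi_{ih}+\chi_{ih}$ is $\psi_{ih}$ with $\alpha_h^0-\alpha_g^0$ replaced by

$$d_i=\alpha_h^0-\alpha_g^0+\bar u_h-(\sigma_h/\sigma_g)\bar u_g^{(i)},$$

which is independent of $u_i$. Let $\tau=2G\bar\sigma^2/N$. The vector $\bar u_h-(\sigma_h/\sigma_g)\bar u_g$ has independent normal entries with variance $\sigma_h^2(N_g^{-1}+N_h^{-1})\le(1+o(1))\tau$. Replacing $\bar u_g$ by $\bar u_g^{(i)}$ changes it by at most $C(M+\sqrt D)/N=o_p(\sqrt\tau)$ in $\|\cdot\|_T$. Hence, w.p.a.1, for all $i\in\mathcal G_g$,

$$\|d_i\|_T^2+\nu_{gh}^2\le\rho:=(1+\eta)(\Delta_{gh}^2+\tau).$$

Condition on a value of $d_i$ satisfying this bound. Apply Chernoff's inequality at $\lambda(a)$, with $a=(1-\eta)\Delta_{gh}^2/(2\rho)\le\frac12$. By (A.13) and $\lambda(a)\ge a/(2\bar\sigma^2)$, the conditional probability of the event is at most

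$$\exp\Big(-T\lambda(a)\big[(1-\eta)\Delta_{gh}^2-a\rho\big]\Big)\le\exp\Big(-\frac{(1-\eta)^2}{1+\eta}\cdot\frac{T\Delta_{gh}^4}{8\bar\sigma^2(\Delta_{gh}^2+\tau)}\Big).$$

The cutoff $\bar\Delta^2$ solves $T\bar\Delta^4=8\bar\sigma^2(\bar\Delta^2+\tau)\log N$. Since $\Delta_{gh}^2\ge(1+\varepsilon)\bar\Delta^2$, the last fraction is at least $(1+\varepsilon)\log N$. For small $\eta$, the probability is therefore at most $N^{-1-\varepsilon/2}$. A union bound and (A.9) complete the proof. ∎
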